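# The Optimal Rate of Feature Denoising in Linear Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear graph neural network trained on noisy node features is believed to fit the clean features almost as well as one trained without noise. Liu et al. (2022) state an excess loss of $O(1/k\alpha)+O(\tau\log n/n)$ for gradient descent, where $\tau$ measures graph connectivity. We determine, up to universal constants, the smallest worst-case excess loss that any algorithm can attain under Gaussian noise. The result holds on every graph and for every feature dimension $2\le d\le n$, and the rate is an explicit function of the singular values of the graph filter. We also find the exact rate of gradient descent, which can be worse by a polynomial factor. Training on a debiased loss replaces $\tau\log n$ by $\sqrt\tau$ and needs no assumption on connectivity or on the size of the iterates. All our bounds contain a term for the clean training residual. We show that the earlier bound is false without it.

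## 1 Introduction

Graph convolution averages the features of nearby nodes, and therefore averages their noise. Liu et al. (2022) call this *implicit denoising*. They train a linear graph network on noisy features and evaluate it on the clean ones. Their main theorem states that after $k$ gradient steps of size $\alpha$, with probability $1-1/d$, the excess clean loss is

$$O\Big(\frac1{k\alpha}\Big)+O\Big(\frac{\tau\log n}{n}\Big).\tag{1}$$

Here $n$ is the number of nodes, $d$ is the feature dimension, and $\tau\in[1,n]$ is their high-order graph connectivity factor. They assume that $\tau=o(n)$ and that the weights stay bounded. They give no lower bound, and the dependence on $d$ is not tracked. This leaves a basic question:

<p align="center"><i>How much noise can be removed on a given graph, and does gradient descent remove that much?</i></p>

We answer both parts. Suppose that the noise level, the norm of the optimal weights and the norm of the filter are of order one, and let $r$ bound the clean training residual. Suitably stopped gradient descent has excess loss $O((\tau+d+r\sqrt d)/n)$, whereas a debiased estimator attains

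$$O\Big(\frac{\sqrt{d\tau}+r\sqrt d}{n}\Big).$$

Thus the arithmetic mean of $\tau$ and $d$ is replaced by their geometric mean. Theorems 1 and 2 refine these two bounds into spectral formulas with matching lower bounds on every graph.

The residual term cannot be dropped. Proposition 1 gives a graph with $\tau\le6$ and one-hot labels on which (1) fails. When the residual term is small enough, we recover (1) without its logarithm and then improve on it.

**Notations.** We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $A$, the matrix $A_+$ is obtained by replacing its negative eigenvalues by zero. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants. The observed features are $X=X^*+\eta\in\mathbb R^{n\times d}$, where $X^*$ is clean and $\eta$ is noise. The labels are $Y\in\mathbb R^{n\times c}$. Both $X^*$ and $Y$ are deterministic.

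## 2 A Spectral Framework for Graph Convolution

**A General Filter.** We study the model $MXW$, where $W\in\mathbb R^{d\times c}$ is trained and $M\in\mathbb R^{n\times n}$ is any fixed nonzero filter. The main example is the Neumann Graph Convolution (NGC) of Liu et al. (2022),

$$M=\frac1{\lambda+1}\sum_{j=0}^S\Big(\frac{\lambda}{\lambda+1}\widetilde{\mathcal A}\Big)^j,$$

where $\widetilde{\mathcal A}$ is the row-normalized or symmetrically normalized adjacency matrix with self-loops. An eigenvalue $x\in[-1,1]$ of $\widetilde{\mathcal A}$ gives the eigenvalue

$$\frac{1-(\lambda x/(\lambda+1))^{S+1}}{1+\lambda(1-x)}\in(0,1]\tag{2}$$

of $M$. In particular, NGC is invertible. Its connectivity factor is

$$\tau=n\max_i\sum_jM_{ij}^2\Big/\Big(1-\big(\tfrac{\lambda}{\lambda+1}\big)^{S+1}\Big)^2 .$$

**Spectral Connectivity Factors.** The optimal rate depends on finer information than $\tau$.

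**Definition 1.** Let $s_1\ge\dots\ge s_n$ be the squared singular values of $M$, with $s_i=0$ for $i>n$. Define

$$T=\sum_is_i,\qquad \kappa=\sum_{i\le d}s_i+\Big(d\sum_{i>d}s_i^2\Big)^{1/2}.$$

**Remark 1.** For NGC we have $T=\|M\|_F^2\le\tau$, and $s_1\le1$ under symmetric normalization. For any filter, $d\sum_{i>d}s_i^2\le(\sum_{i\le d}s_i)(\sum_{i>d}s_i)\le T^2/4$. Together with Cauchy–Schwarz, this gives

$$\kappa\le\tfrac32T,\qquad \kappa\le\sqrt{2d}\,\|s\|\le\sqrt{2ds_1T},\qquad \sqrt d\,\|s\|\le ds_1+\kappa,\tag{3}$$

where $\|s\|^2=\sum_i s_i^2$.

## 3 Main Theory

Put $Z=MX$, $Z^*=MX^*$ and $E=M\eta$. The noisy and clean losses are

$$f(W)=\tfrac1n\|ZW-Y\|_F^2,\qquad g(W)=\tfrac1n\|Z^*W-Y\|_F^2 .$$

Liu et al. omit the factor $1/n$. Including it is the more favorable reading of (1), and Proposition 1 covers both conventions.

Let $W^*$ be the minimum-norm minimizer of $g$, and let $R=Y-Z^*W^*$. Since $Z^{*\top}R=0$, the excess clean loss is

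$$\mathcal E(W):=g(W)-g(W^*)=\tfrac1n\|Z^*(W-W^*)\|_F^2 .$$

**Assumption 1.** The entries of $\eta$ are i.i.d. and centered, have variance $v$, and satisfy $\mathbb Ee^{t\eta_{ij}}\le e^{\sigma^2t^2/2}$ for all $t$. By *Gaussian noise* we mean $\eta_{ij}\sim N(0,\sigma^2)$.

**Assumption 2.** The pair $(X^*,Y)$ belongs to the class $\mathcal P(B,r)$ of all pairs with $\|W^*\|_F\le B$ and $\|R\|_F\le r$. Here $B>0$ and $r\ge0$.

One-hot labels always allow $r=\sqrt n$. We make no assumption on the rank, conditioning or smoothness of $X^*$. Estimators may use $X,Y,M,\sigma,v,B$ and $r$.

Our first step is a bound on the aggregated noise.

**Lemma 1.** *Under Assumption 1, let $A,D$ be fixed matrices of compatible sizes and let $u\ge0$. Each of the following holds with probability at least $1-2e^{-u}$:*

$$\big\|\eta^\top A^\top A\eta-v\|A\|_F^2I\big\|\le C\sigma^2\big(\sqrt{d+u}\,\|A^\top A\|_F+(d+u)\|A\|^2\big),\tag{4}$$

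$$\|A\eta\|^2\le C\sigma^2\big(\|A\|_F^2+(d+u)\|A\|^2\big),\tag{5}$$

$$\|A\eta D\|_F^2\le C\sigma^2\|A\|_F^2\big(\|D\|_F^2+u\|D\|^2\big).\tag{6}$$

The proof is in Appendix A. With $A=M$, the noise Gram matrix has mean $vTI$, while its fluctuation can be much smaller. Gradient descent pays for the mean, and a debiased method does not.

Define the minimax excess loss under Gaussian noise by

$$\mathfrak M=\inf_{\widehat W}\ \sup_{(X^*,Y)\in\mathcal P(B,r)}\mathbb E\,\mathcal E(\widehat W),$$

where the infimum is over all estimators.

**Theorem 1 (Optimal denoising rate).** *Let $d\ge2$, $d_0=\min\{d,\operatorname{rank}M-1\}$ and $\Psi=\sigma^2B^2\big(\kappa+\sqrt{ds_1\kappa}\big)$. Then*

$$\frac{\Psi+\sigma Br\sqrt{d_0s_1}}{n}\ \lesssim\ \mathfrak M\ \lesssim\ \frac{\Psi+\sigma Br\sqrt{ds_1}}{n}.$$

*The upper bound is attained by the explicit estimators of Section 4. In particular, for NGC on every graph with $2\le d\le n$,*

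$$\boxed{\ \mathfrak M\asymp\frac{\sigma^2B^2\big(\kappa+\sqrt{ds_1\kappa}\big)+\sigma Br\sqrt{ds_1}}{n}\ }$$

*For $r=0$, this formula holds for every filter and every $d\ge2$.*

The upper bound is proved in Appendix C and the lower bound in Appendix D.

We next consider ordinary training. Let $W^{(k)}$ be the $k$-th gradient descent iterate for $f$, with step size $\alpha\le1/L$, where $L=2\|Z\|^2/n$. Put

$$\Gamma(m)=\sigma^2B^2(T+ms_1)+\sigma Br\sqrt{ms_1}.$$

**Theorem 2 (Rate of gradient descent).** *Suppose that Assumptions 1 and 2 hold and $\|W^{(0)}\|_F\le B$.*

*(a) Fix $u\ge0$. With probability at least $1-4e^{-u}$, every iterate with $k\ge1$ and $\|W^{(k)}\|_F\le KB$, where $K\ge1$, satisfies*

$$\mathcal E(W^{(k)})\lesssim K^2\Big(\frac{B^2}{k\alpha}+\frac{\Gamma(d+u)}n\Big).$$

*On the same event, the norm condition holds with a universal $K$ whenever $k\alpha\le nB^2/\Gamma(d+u)$.*

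*(b) If $k\alpha=nB^2/\Gamma(d)$, then $\mathbb E\,\mathcal E(W^{(k)})\lesssim\Gamma(d)/n$.*

*(c) Let the noise be Gaussian, let $W^{(0)}=0$, and let $k$ and $\alpha\le1/L$ be any functions of $(XX^\top,Y)$. For some pair in $\mathcal P(B,0)$, with probability at least $1/4$,*

$$\mathcal E(W^{(k)})\gtrsim\sigma^2B^2(T+ds_1)/n .$$

The proof is in Appendix E. Together with the residual term of Theorem 1, it shows that $\Gamma(d)/n$ is the exact worst-case rate of optimally stopped gradient descent for NGC when $2\le d\le n$.

**Remark 2 (Denoising effect).** By (3), $\Psi\lesssim\sigma^2B^2\sqrt{ds_1\tau}$ for NGC. Under symmetric normalization and for $r\le\sqrt n$, it follows that

$$\mathfrak M\lesssim(\sigma^2B^2+\sigma B)\sqrt{d/n}$$

on every graph, so the condition $\tau=o(n)$ is unnecessary. Ordinary training behaves differently. Since $M_{ii}\ge1/(\lambda+1)$, we have $T\ge n/(\lambda+1)^2$. For fixed $\lambda$, the worst-case excess loss of gradient descent therefore stays bounded away from zero on every sequence of graphs.

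**Remark 3 (Comparison with the earlier theorem).** For fixed $d,\sigma,B$ and $u$, Theorem 2(a) gives $O(1/k\alpha)+O((\tau+r\sqrt{s_1})/n)$. When $r\sqrt{s_1}=O(\tau)$, this is (1) without the logarithm. Some condition on the residual is needed, as the next result shows.

**Proposition 1.** *For every large multiple $n$ of five there is an NGC instance with $d=3$, standard Gaussian noise, one-hot labels, $\tau\le6$ and $\|W^*\|_F\le1$ with the following property. Run gradient descent from zero with $\alpha=1$. With probability at least $0.44$, we have $L\le1$, all iterates have norm at most $176$, and $\mathcal E(W^{(n^2)})\ge n^{-1/2}/400$.*

The proof is in Appendix F. Here (1) would give $O(\log n/n)$ with probability $2/3$. The proof of (1) loses the residual term when it bounds an inner product by a product of squared norms. It also uses a bound on $\|M\eta\|_F^2$ that is valid only after normalization, since $\mathbb E\|M\eta\|_F^2=vdT$.

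**Case Study: the Two Rates on Standard Graphs.** Take symmetric NGC with $S\ge\lambda\ge1$, and let $\sigma=B=1$, $r=0$ and $2\le d\le n$. By (2), the $s_i$ are comparable to the numbers $(1+\lambda(1-x))^{-2}$. Substituting these into Theorems 1 and 2 gives the following values of $n$ times the rate.

| Graph | Gradient descent | Optimal |
|---|---|---|
| Isolated nodes | $n$ | $\sqrt{dn}$ |
| Ring, with $m=n/\sqrt\lambda\ge1$ | $m+d$ | $\sqrt{dm}$ |
| Complete graph, star or expander | $d+n/\lambda^2$ | $\sqrt d+d^{3/4}n^{1/4}/\lambda+\sqrt{dn}/\lambda^2$ |

On the ring, gradient descent is optimal exactly when $m\asymp d$. On the complete graph with $\lambda=\sqrt n$, we have $\tau\asymp1$, and gradient descent still loses a factor $\sqrt d$.

## 4 Debiased Graph Convolution

We now describe the estimators that attain Theorem 1.

### 4.1 Training on a Debiased Loss

We subtract the mean of the noise Gram matrix, restore convexity, and add a ridge on the scale of the fluctuations. Fix $u\ge0$, write $\bar d=d+u$, and set

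$$\mu=\sigma^2\big(\sqrt{\bar d}\,\|s\|+\bar ds_1\big)+\frac{\sigma r}{B}\sqrt{\bar ds_1},\qquad Q=\mu I+(Z^\top Z-vTI)_+ ,$$

$$f_\mu(W)=\tfrac1n\big(\langle W,QW\rangle-2\langle W,Z^\top Y\rangle\big).$$

**Theorem 3.** *Under Assumptions 1 and 2, run gradient descent on $f_\mu$ from zero with $\alpha\le n/(2\|Q\|)$. With probability at least $1-6e^{-u}$, for all $k\ge1$,*

$$\mathcal E(W^{(k)})\lesssim\frac{B^2}{k\alpha}+\frac{\mu B^2}{n}.$$

*For $u=0$, the minimizer $\widehat W=Q^{-1}Z^\top Y$ satisfies $\mathbb E\,\mathcal E(\widehat W)\lesssim\mu B^2/n$.*

The proof is in Appendix B. The theorem allows sub-Gaussian noise and needs neither early stopping nor an assumption on the iterates. For symmetric NGC we have $\|s\|\le\sqrt\tau$. With $d,\sigma,B,u$ fixed, the bound becomes $O(1/k\alpha)+O((\sqrt\tau+r)/n)$.

### 4.2 A Two-Stage Estimator for High Dimension

The term $ds_1$ in $\mu$ is too large when $d$ is large. To remove it under Gaussian noise, we first make two reductions.

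1. Replace $(X,Y,W,r)$ by $(X/\sigma,\,Y/\sigma B,\,W/B,\,r/\sigma B)$. This divides $\mathcal E$ by $\sigma^2B^2$, so we may take $\sigma=B=1$.
2. Rotate the rows of $X$ and $Y$ into the singular bases of $M$. The noise law is unchanged, so we may take $M=\Sigma^{1/2}$ with $\Sigma=\operatorname{diag}(s_i)$.

We call the result *reduced coordinates*.

Let $\nu=\kappa+r^2$. If $\nu\ge ds_1$, use the minimizer in Theorem 3 with $u=0$. Otherwise, set $\mu=\sqrt{ds_1\nu}$. The rows with $ds_i>\mu$ form the *head* and the other rows form the *tail*, indicated by subscripts $\mathrm h$ and $\mathrm t$. Let $\Lambda$ be diagonal with entries $\max\{\nu,ds_i\}$ for $i$ in the tail.

The first stage is a reweighted debiased fit to the tail:

$$U=\Lambda^{-1/2}Z_{\mathrm t},\qquad Q=I+\big(U^\top U-\operatorname{tr}(\Lambda^{-1}\Sigma_{\mathrm t})I\big)_+,\qquad W_1=Q^{-1}U^\top\Lambda^{-1/2}Y_{\mathrm t}.$$

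The second stage fits the remaining error on the head. It debiases the Gram matrix of the rows instead of that of the columns:

$$F=\mu^{-1/2}Z_{\mathrm h}Q^{-1/2},\qquad J=I+\big(FF^\top-\mu^{-1}\operatorname{tr}(Q^{-1})\Sigma_{\mathrm h}\big)_+,$$

$$\widehat W=W_1+\mu^{-1/2}Q^{-1/2}F^\top J^{-1}(Y_{\mathrm h}-Z_{\mathrm h}W_1).\tag{7}$$

**Scalability.** Beyond the features $Z$, the first estimator needs three spectral statistics of $M$ and one $d\times d$ eigendecomposition. The two-stage estimator uses a singular value decomposition of $M$. Both run in polynomial time.

## 5 Related Work

**Denoising in GNNs.** The setting is that of Liu et al. (2022), whose bound on the aggregated noise is restated in Liu et al. (2024). Keriven (2022) and Vinas and Amini (2024) analyze aggregation on random graph models. Laha, Liu and Austern (2026) study attention networks with noisy covariates on random geometric graphs. Our results hold for each fixed graph.

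**Errors in Variables.** Subtracting the noise covariance is classical (Fuller, 1987). Loh and Wainwright (2012) use it for sparse regression, and Rudelson and Zhou (2017) allow dependent rows. Projecting the corrected matrix onto the positive semidefinite cone follows Datta and Zou (2017). The closest statistical work is Hirshberg (2021), who proves upper bounds for corrected ridge regression with a fixed design. For $M=I$, the estimator of Section 4.1 is essentially his, and we claim no novelty for that case of Theorem 3. Correcting a row Gram matrix is related to the negative ridge of Kobak et al. (2020). Dang, Patil and Rinaldo (2027) obtain minimax rates for a different problem, with a random Gaussian design, source conditions and noisy test covariates. To our knowledge, the rate in Theorem 1, the estimator (7) and the lower bound for gradient descent are new.

## 6 Conclusion

We have determined the optimal rate of feature denoising for a linear graph network, along with the rate that gradient descent attains. Debiasing closes the gap between them. The results have three limits. The lower bounds in Theorems 1 and 2 use real-valued labels, although the upper bounds cover one-hot labels. The two-stage estimator is analyzed only for Gaussian noise. When $d$ greatly exceeds the rank of $M$ and $r>0$, the residual terms in Theorem 1 need not match.

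## References

- H. Dang, P. Patil, A. Rinaldo. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617, 2027.
- A. Datta, H. Zou. CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.*, 2017.
- W. Fuller. *Measurement Error Models*. Wiley, 1987.
- D. Hirshberg. Least squares with error in variables. arXiv:2104.08931, 2021.
- N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. arXiv:2205.12156, 2022.
- D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.
- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- S. Laha, S. Liu, M. Austern. Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239, 2026.
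- S. Liu, R. Ying, H. Dong, L. Lin, J. Chen, D. Wu. How powerful is implicit denoising in graph neural networks. arXiv:2209.14514, 2022.
- S. Liu, J. Chen, T. Fu, L. Lin, M. Zitnik, D. Wu. Graph adversarial diffusion convolution. *ICML*, 2024.
- P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.
- M. Rudelson, S. Zhou. Errors-in-variables models with dependent measurements. *Electron. J. Statist.*, 2017.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Vinas, A. Amini. Sharp bounds for Poly-GNNs and the effect of graph noise. arXiv:2407.19567, 2024.

## Appendix A. Proof of Lemma 1 and Concentration Tools

We use the Hanson–Wright inequality (Vershynin, 2018). If $\xi$ has independent centered coordinates with sub-Gaussian parameter $\sigma$, and $H$ is fixed, then with probability at least $1-2e^{-u}$,

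$$|\xi^\top H\xi-\mathbb E\xi^\top H\xi|\le C\sigma^2(\sqrt u\,\|H\|_F+u\|H\|).$$

*Proof of Lemma 1.* For a unit vector $x$, the vector $\eta x$ has independent centered coordinates with variance $v$ and sub-Gaussian parameter $\sigma$. Apply Hanson–Wright with $H=A^\top A$ and with $u+3d$ in place of $u$. Take a union bound over a $1/4$-net of the sphere of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net, which proves (4).

Inequality (5) follows because $v\le\sigma^2$ and $\|A^\top A\|_F\le\|A\|\|A\|_F$. For (6), apply (5) to the single column $\operatorname{vec}(\eta)$ and the matrix $D^\top\otimes A$. ∎

Write $\xi=O_*(a)$ if $(\mathbb E|\xi|^p)^{1/p}\le C_pa$ for every $p\ge1$, where $C_p$ depends only on $p$. By Hölder's inequality, these bounds can be added and multiplied even for dependent variables. Integrating the tails in Lemma 1 gives its $O_*$ versions with $u=0$.

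For a standard Gaussian matrix $G$ with $d$ columns, we also use

$$\|AGD\|=O_*\big(\|A\|_F\|D\|+\|A\|\|D\|_F\big),\tag{8}$$

$$\big\|A(GDG^\top-\operatorname{tr}(D)I)A^\top\big\|=O_*\big(\sqrt d\,\|A\|\|A\|_F+\|A\|_F^2\big)\quad\text{if }0\preceq D\preceq I.\tag{9}$$

Inequality (8) is Chevet's inequality combined with Gaussian concentration (Vershynin, 2018). For $D=I$, inequality (9) is the moment bound of Koltchinskii and Lounici (2017). For general $D$, rotate so that $D$ is diagonal. The $L^p$ norm of the left side is convex in the diagonal entries, so its maximum is attained at a point of $\{0,1\}^d$. That is the case $D=I$ with at most $d$ columns.

## Appendix B. Proof of Theorem 3

The following deterministic lemma applies to matrices of any size.

**Lemma B.1.** *Let $Z=Z^*+E$, and let $P$ be the orthogonal projection onto the column space of $Z^*$. Let $\Theta$ be symmetric, $\mu>0$, and $Q=\mu I+(Z^\top Z-\Theta)_+$. Suppose that $\zeta\ge1$, $\|PE\|^2\le\zeta\mu$ and $\|E^\top E-\Theta\|\le\zeta\mu$. Then*

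$$\|Z^*Q^{-1/2}\|\le4\sqrt\zeta,\qquad\|Q^{-1/2}(Z^\top Z^*-Q)\|\le8\zeta\sqrt\mu .$$

*Proof.* Put $\widetilde Z=PZ=Z^*+PE$. Then

$$Z^\top Z-\Theta=\widetilde Z^\top\widetilde Z+(E^\top E-\Theta-E^\top PE),$$

and the term in parentheses has norm at most $2\zeta\mu$. The negative part of $Z^\top Z-\Theta$ therefore also has norm at most $2\zeta\mu$. Hence $Q=\widetilde Z^\top\widetilde Z+\Delta$ with $\|\Delta\|\le5\zeta\mu$.

Since $Q\succeq\mu I$, we get $\|\widetilde ZQ^{-1/2}\|^2\le1+5\zeta\le6\zeta$. The first claim follows from $Z^*=\widetilde Z-PE$. The second follows from $Z^\top Z^*-Q=-\widetilde Z^\top PE-\Delta$. ∎

*Proof of Theorem 3.* Apply Lemma B.1 with $\Theta=vTI$ and

$$\zeta=1+\frac{\|PE\|^2}{\mu}+\frac{\|E^\top E-vTI\|}{\mu}+\frac{\|E^\top R\|_F}{\mu B}.$$

We have $\|PM\|_F^2\le ds_1$ and $\|R^\top M\|_F^2\le r^2s_1$. Lemma 1 thus gives $\zeta\le C$ with probability at least $1-6e^{-u}$. For $u=0$, it gives $\zeta=O_*(1)$.

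Since $Z^\top R=E^\top R$, the minimizer satisfies

$$Q(\widehat W-W^*)=(Z^\top Z^*-Q)W^*+E^\top R .$$

Consequently $\|Q^{1/2}(\widehat W-W^*)\|_F\le9\zeta\sqrt\mu B$ and $\|\widehat W\|_F\le10\zeta B$.

With $h=2\alpha/n$, we have $W^{(k)}-\widehat W=-(I-hQ)^k\widehat W$. For $0\le hx\le1$, we have $x(1-hx)^{2k}\le1/(kh)$. The first bound of Lemma B.1 now yields

$$\|Z^*(W^{(k)}-W^*)\|_F\le4\zeta^{3/2}B\Big(\frac{10}{\sqrt{kh}}+9\sqrt\mu\Big).$$

Squaring and dividing by $n$ proves the first claim. Letting $k\to\infty$ and taking expectations proves the second. ∎

## Appendix C. Proof of the Upper Bound in Theorem 1

Work in reduced coordinates. If $\nu\ge ds_1$, then $ds_1\le\sqrt{ds_1\kappa}+r\sqrt{ds_1}$. Theorem 3 and the last inequality in (3) give the result in this case.

Now suppose $\nu<ds_1$, so that $\nu<\mu=\sqrt{ds_1\nu}$. Since $\mu\le\sqrt{ds_1\kappa}+r\sqrt{ds_1}$, it suffices to show that the estimator (7) satisfies

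$$\|Z^*(\widehat W-W^*)\|_F=O_*(\sqrt\mu).$$

Let $m$ be the number of head rows. As $ds_d\le\kappa<\mu$, we have $m<d$. Hence $\operatorname{tr}\Sigma_{\mathrm h}\le\nu$. Each head eigenvalue exceeds $\mu/d$, so $m\le d\nu/\mu$ and $ms_1\le\mu$. Also $\nu I\preceq\Lambda\preceq\mu I$.

**First stage.** Let $U^*=\Lambda^{-1/2}Z^*_{\mathrm t}$. Row $i$ of $U-U^*$ has independent entries of variance $p_i=\min\{s_i/\nu,1/d\}$. These satisfy

$$d\max_ip_i\le1,\qquad d\sum_ip_i^2\le1+\frac d{\nu^2}\sum_{i>d}s_i^2\le2 .$$

The column space of $U^*$ has dimension at most $d$. By (4) and (5), Lemma B.1 applies to $U$ with ridge parameter $1$ and $\zeta=O_*(1)$.

Put $\bar R=\Lambda^{-1/2}R_{\mathrm t}$, so that $\|\bar R\|_F\le1$. Then

$$Q(W_1-W^*)=(U^\top U^*-Q)W^*+U^{*\top}\bar R+(U-U^*)^\top\bar R .$$

The last term has Frobenius norm $O_*(1)$ by (6). Set $V=U^*Q^{-1/2}$ and $\theta=Q^{1/2}(W^*-W_1)$. Lemma B.1 and $Q\succeq I$ give

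$$\|V\|=O_*(1),\qquad\|\theta\|_F=O_*(1),\qquad\|W_1\|_F=O_*(1).\tag{10}$$

**Second stage.** Write $F=F^*+N$, where

$$F^*=\mu^{-1/2}Z_{\mathrm h}^*Q^{-1/2},\qquad N=\mu^{-1/2}\Sigma_{\mathrm h}^{1/2}GQ^{-1/2}.$$

The head noise $G$ is standard Gaussian and independent of the tail. Let $P'$ project onto the row space of $F^*$. It depends only on the tail noise and has rank at most $m$. Conditionally on the tail, (8) and (9) give

$$\|NP'\|=O_*\Big(\frac{\sqrt\nu+\sqrt{ms_1}}{\sqrt\mu}\Big)=O_*(1),$$

$$\big\|NN^\top-\mu^{-1}\operatorname{tr}(Q^{-1})\Sigma_{\mathrm h}\big\|=O_*\Big(\frac{\sqrt{ds_1\nu}+\nu}{\mu}\Big)=O_*(1).$$

Applying Lemma B.1 to $F^\top$ with ridge parameter $1$, we obtain

$$\|J^{-1/2}F^*\|=O_*(1),\qquad\|(F^*F^\top-J)J^{-1/2}\|=O_*(1).\tag{11}$$

Next, put

$$Y'=\mu^{-1/2}(Y_{\mathrm h}-Z_{\mathrm h}W_1)=F^*\theta+\Xi,\qquad \Xi=\mu^{-1/2}(R_{\mathrm h}-\Sigma_{\mathrm h}^{1/2}GW_1).$$

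By (6), applied conditionally on the tail, and by (10), we have $\|\Xi\|_F=O_*(1)$. Since $J\succeq I$, (10) and (11) give $\|J^{-1/2}Y'\|_F=O_*(1)$. Finally,

$$\widehat W-W^*=Q^{-1/2}(F^\top J^{-1}Y'-\theta).$$

**Error on the head.** We have

$$\mu^{-1/2}Z_{\mathrm h}^*(\widehat W-W^*)=(F^*F^\top-J)J^{-1}Y'+\Xi .$$

Its Frobenius norm is $O_*(1)$ by (11).

**Error on the tail.** We have

$$Z_{\mathrm t}^*(\widehat W-W^*)=\Lambda^{1/2}V(F^{*\top}J^{-1}Y'-\theta)+\Lambda^{1/2}VN^\top J^{-1}Y' .$$

The first term has Frobenius norm $O_*(\sqrt\mu)$ by (10) and (11).

For the second, let $D=\Lambda^{1/2}VQ^{-1/2}$, which is independent of $G$. Then $\|D\|\le\sqrt\mu\|V\|$. The matrix $V$ has rank at most $d$, and any $d$ diagonal entries of $\Lambda$ sum to at most $d\nu+d\kappa\le2d\nu$. Ky Fan's inequality therefore gives

$$\|D\|_F^2\le\operatorname{tr}(\Lambda VV^\top)\le2d\nu\|V\|^2 .$$

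Applying (8) conditionally on the tail,

$$\|\Lambda^{1/2}VN^\top\|=\mu^{-1/2}\|DG^\top\Sigma_{\mathrm h}^{1/2}\|=O_*\Big(\sqrt{ds_1\nu/\mu}+\sqrt\nu\Big)=O_*(\sqrt\mu).$$

Since $\|J^{-1}Y'\|_F=O_*(1)$, the proof is complete. ∎

## Appendix D. Proof of the Lower Bound in Theorem 1

Work in reduced coordinates. Set all label columns except the first to zero. Denote the first label column by $y$ and the first column of the estimator by $\hat w$. The observed rows are $x_i=x_i^*+\xi_i$ with independent standard Gaussian $\xi_i$. Unspecified clean rows are zero. For a unit vector $w$, let $P_w=I-ww^\top$.

We bound $n\mathfrak M$ below by Bayes risks under four constructions. Within each construction, $y$ is fixed. If $y=Z^*w$ for some $\|w\|\le1$, then the instance lies in $\mathcal P(1,0)$ and $n\mathcal E\ge\|Z^*\hat w-y\|^2$.

### D.1 Preliminaries

The first lemma says that an estimator with the correct component along a weakly observed direction must have a large orthogonal component.

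**Lemma D.1.** *Let $w=\sum_j\epsilon_jh_jz_j$ be a unit vector. The orthonormal vectors $z_j$ and the numbers $h_j\ge0$ are measurable with respect to a $\sigma$-field $\mathcal F$. The $\epsilon_j$ are independent uniform signs, independent of $\mathcal F$. Let $x=aw+\xi$, where $\xi$ is standard Gaussian and independent of $(w,\mathcal F)$. Suppose that $\mathbb E\sum_jh_j^4\le7/m$ and $0<a^2\le m/252$. Then every $(\mathcal F,x)$-measurable $\hat w$ satisfies*

$$\mathbb E(\langle w,\hat w\rangle-1)^2\ge\frac14\qquad\text{or}\qquad\mathbb E\|P_w\hat w\|^2\ge\frac m{112a^2}.$$

*Proof.* The posterior mean of $w$ is $\bar w=\sum_jh_j\tanh(ah_j\langle x,z_j\rangle)z_j$. Given $\mathcal F$, the second moment of the $j$-th hyperbolic tangent is at most

$$\min\{1,\,a^2h_j^2(1+a^2h_j^2)\}\le2a^2h_j^2 .$$

Thus $\mathbb E\|\bar w\|^2\le q:=14a^2/m\le1/18$.

Suppose the first alternative fails. Then $\mathbb E\langle\bar w,\hat w\rangle=\mathbb E\langle w,\hat w\rangle\ge1/2$ and $\mathbb E\langle w,\hat w\rangle^2\le9/4$. By Cauchy–Schwarz, $\mathbb E\|\hat w\|^2\ge1/(4q)$. Hence $\mathbb E\|P_w\hat w\|^2\ge1/(4q)-9/4\ge1/(8q)$. ∎

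The first two constructions use the same rows $2,\dots,n$. Fix a universal constant $\gamma\le1/3$, small enough for Section D.3. Put $\gamma_i=\gamma$ for $2\le i\le d$ and $\gamma_i=\gamma ds_i/\kappa$ for $i>d$. Then $\gamma_i\le\gamma$ and $\sum_i\gamma_i^2\le2\gamma^2d$. Define

$$\beta=\sum_{i\ge2}\frac{s_i\gamma_i}{1+\gamma_i}.$$

Let $\kappa_1,\kappa_2$ be the two summands of $\kappa$. Since $\kappa_1+\kappa_2^2/\kappa\ge3\kappa/4$,

$$\beta\ge\frac\gamma2\Big(\frac34\kappa-s_1\Big),\qquad\text{so}\qquad\kappa\lesssim s_1+\beta.\tag{12}$$

Given a unit vector $w$, draw the rows $x_i^*\sim N(0,\gamma_iP_w)$ independently for $i\ge2$. They are orthogonal to $w$. The observed row $x_i$ is $N(0,I+\gamma_iP_w)$, with inverse covariance $(I+\gamma_iww^\top)/(1+\gamma_i)$. Given $(w,X)$, the clean row has covariance $\gamma_iP_w/(1+\gamma_i)$. Therefore

$$\mathbb E\sum_{i\ge2}s_i\langle x_i^*,\hat w\rangle^2\ge\beta\,\mathbb E\|P_w\hat w\|^2.\tag{13}$$

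### D.2 The term $\beta$

Let $w=(1,\omega)/\sqrt2$, with $\omega$ uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$. Take $x_1^*=\sqrt{\beta/s_1}\,e_1$ and the rows above. Then $y=Z^*w=\sqrt{\beta/2}\,e_1$ is fixed.

Put $D=\hat w-w$. From $D_1=\langle w,D\rangle/\sqrt2+(P_wD)_1$, we get $\|D\|^2\le4D_1^2+5\|P_wD\|^2$. By (13), the Bayes risk is at least

$$\beta\,\mathbb E\big(D_1^2+\|P_wD\|^2\big)\ge\frac\beta5\,\mathbb E\|D\|^2 .$$

If $w$ and $w'$ differ in one sign, the Kullback–Leibler divergence between the laws of $X$ is

$$\sum_{i\ge2}\frac{\gamma_i^2}{2(1+\gamma_i)}\big(1-\langle w,w'\rangle^2\big)\le\frac2d\sum_i\gamma_i^2\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. As in Assouad's lemma (Tsybakov, 2009), each of the $d-1$ signs is then misestimated with probability at least $1/4$. Each error costs at least $1/(2(d-1))$, so $\mathbb E\|D\|^2\ge1/8$. Thus $n\mathfrak M\ge\beta/40$.

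### D.3 The term $\sqrt{ds_1\beta}$

If $\beta>ds_1$, Section D.2 suffices. Assume $0<\beta\le ds_1$ and set $a^2=\sqrt{d\beta/s_1}/252$. Let $w$ be uniform on the unit sphere, take $x_1^*=aw$, and use the rows above. Then $y=Z^*w=a\sqrt{s_1}\,e_1$. By (13), the Bayes risk is at least

$$s_1a^2\,\mathbb E(\langle w,\hat w\rangle-1)^2+\beta\,\mathbb E\|P_w\hat w\|^2.\tag{14}$$

Given $x_2,\dots,x_n$, the density of $w$ on the sphere is

$$p(w)\propto e^{-w^\top Hw/2},\qquad H=\sum_{i\ge2}\frac{\gamma_i}{1+\gamma_i}x_ix_i^\top .$$

Choose a measurable orthonormal eigenbasis $z_j$ of $H$, with eigenvalues $\lambda_j$, and put $w_j=\langle w,z_j\rangle$. The density $p$ is invariant under sign changes of the $w_j$. Hence the structure in Lemma D.1 is present, with $h_j=|w_j|$ and with $\mathcal F$ generated by $x_2,\dots,x_n$ and the $h_j$. It remains to bound $\mathbb E\sum_jw_j^4$.

Given $w$ and a unit vector $z$, the form $z^\top Hz$ is a sum of independent $\chi_1^2$ variables with weights in $[0,\gamma_i]$. The net argument of Appendix A gives $\|H-\mathbb E[H\mid w]\|\le C\gamma d$ with probability at least $1-2e^{-d}$. Moreover,

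$$\mathbb E[H\mid w]=\Big(\sum_i\gamma_i\Big)I-\Big(\sum_i\frac{\gamma_i^2}{1+\gamma_i}\Big)ww^\top .$$

For small enough $\gamma$, we therefore have $\max_j\lambda_j-\min_j\lambda_j\le d/2$ with probability at least $1-2e^{-d}$.

Integration by parts on the sphere states that $\int\langle P_wz,\nabla\varphi\rangle=(d-1)\int\langle w,z\rangle\varphi$ for smooth $\varphi$ and fixed $z$. Taking $z=z_j$ and $\varphi=w_j^3p$ gives

$$\mathbb E_p\big[(d+2+\lambda_j-w^\top Hw)\,w_j^4\big]=3\,\mathbb E_pw_j^2 .$$

When the eigenvalues differ by at most $d/2$, summing over $j$ yields $\mathbb E_p\sum_jw_j^4\le6/d$. In all cases $\sum_jw_j^4\le1$. Thus

$$\mathbb E\sum_jw_j^4\le 6/d+2e^{-d}\le7/d .$$

Lemma D.1 with $m=d$, together with (14), gives

$$n\mathfrak M\ge\min\Big\{\frac{s_1a^2}4,\ \frac{\beta d}{112a^2}\Big\}\gtrsim\sqrt{ds_1\beta}.$$

### D.4 The term $\sqrt d\,s_1$

Let only $x_1^*$ be nonzero, with $\|x_1^*\|\ge a$, and let $y=a\sqrt{s_1}\,e_1$. The instance lies in $\mathcal P(1,0)$, and its loss is $s_1a^2(\langle x_1^*,\hat w/a\rangle-1)^2$.

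If $d<10^8$, take $a=1$ and $x_1^*=\pm e_1$ with equal probability. Any estimate of the sign errs with probability at least $0.15$. Hence $n\mathfrak M\ge0.15s_1\gtrsim\sqrt d\,s_1$.

Otherwise, take $a=d^{1/4}/10\ge10$. For $b\in\{a,3a\}$, let $x_1^*$ be uniform on the sphere of radius $b$, and let $\mathbb P_b$ be the resulting law of $X$. Let $\mathbb P_0$ be the law of pure noise. For independent uniform unit vectors $w,w'$,

$$1+\chi^2(\mathbb P_b\,\|\,\mathbb P_0)=\mathbb Ee^{b^2\langle w,w'\rangle}\le e^{b^4/(2d)}\le e^{0.00405}.$$

The first inequality holds because the even moments of $\langle w,w'\rangle$ are at most those of $N(0,1/d)$. It follows that $\mathrm{TV}(\mathbb P_a,\mathbb P_{3a})<0.1$.

Put $\psi=\langle\hat w,x_1\rangle/(a\|x_1\|^2)$. Given $X$ and $\langle x_1^*,x_1\rangle$, the component of $x_1^*$ orthogonal to $x_1$ is symmetric. By Jensen's inequality, each Bayes risk is at least

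$$s_1a^2\,\mathbb E(\psi\langle x_1^*,x_1\rangle-1)^2 .$$

Suppose that both Bayes risks are at most $s_1a^2/16$. Under either prior, $\psi\langle x_1^*,x_1\rangle\in[1/2,3/2]$ with probability at least $3/4$. Also $\langle x_1^*,x_1\rangle\sim N(b^2,b^2)$ lies in $[0.8b^2,1.2b^2]$ with probability at least $0.95$. So $\psi b^2\in[0.4,2]$ with probability at least $0.7$.

The event $\{\psi a^2\ge0.4\}$ then has probability at least $0.7$ under $\mathbb P_a$ and at most $0.3$ under $\mathbb P_{3a}$. This contradicts the total variation bound. Hence $n\mathfrak M\ge s_1a^2/16\gtrsim\sqrt d\,s_1$.

### D.5 The residual term

Assume $r>0$ and $m:=d_0\ge1$. Put

$$A=ms_1,\qquad\rho=\min\{r,\sqrt A\},\qquad b=\frac{\rho\sqrt A}{252},\qquad\ell=\frac{r\rho}{252}.$$

Let $w$ be uniform on $\{\pm m^{-1/2}\}^m$, embedded in the first $m$ coordinates. Take

$$x_1^*=\sqrt{b/s_1}\,w,\qquad x_{j+1}^*=\sqrt{\ell/s_{j+1}}\,e_j\quad(1\le j\le m),\qquad y=\frac{b+\ell}{\sqrt b}\,e_1 .$$

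These rows are well defined because $\operatorname{rank}M\ge m+1$. We have $Z^{*\top}Z^*w=(b+\ell)w=Z^{*\top}y$, and $w$ lies in the row space of $Z^*$. So $w$ is the minimum-norm minimizer. Its squared residual is $\ell^2/b+\ell\le2r^2/252$. The instance therefore lies in $\mathcal P(1,r)$.

Only the first $m$ coordinates of $\hat w$ affect the loss, so we discard the others. The loss is

$$(b+\ell)(\langle w,\hat w\rangle-1)^2+\ell\,\|P_w\hat w\|^2 .$$

Apply Lemma D.1 with $a^2=b/s_1\le m/252$, $h_j=m^{-1/2}$, and $\mathcal F$ generated by the other rows. This gives

$$n\mathfrak M\ge\min\Big\{\frac{b+\ell}4,\ \frac{\ell A}{112b}\Big\}\gtrsim r\sqrt{d_0s_1},$$

because $b+\ell\ge r\sqrt A/252$ and $\ell A/b=r\sqrt A$.

Finally, (12) gives $\kappa+\sqrt{ds_1\kappa}\lesssim\beta+\sqrt{ds_1\beta}+\sqrt d\,s_1$. Averaging the four lower bounds proves the theorem. ∎

## Appendix E. Proof of Theorem 2

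Put $h=2\alpha/n$, $t=kh$ and $\phi(x)=h\sum_{j=0}^{k-1}(1-hx)^j$. For $0\le hx\le1$, we have $0\le\phi(x)\le t$ and $0\le x\phi(x)\le1$. Let $D=W^{(k)}-W^*$.

**Parts (a) and (b).** Unrolling the iteration and using $Z^\top R=E^\top R$ gives

$$D=(I-hZ^\top Z)^k(W^{(0)}-W^*)+\phi(Z^\top Z)(E^\top R-Z^\top EW^*).$$

Since $\sqrt x\,\phi(x)\le\sqrt t$,

$$\|D\|_F\le2B+t\|E^\top R\|_F+\sqrt t\,\|E\|B.\tag{15}$$

As in Liu et al. (2022), the standard estimate for smooth convex gradient descent gives $f(W^{(k)})-f(W^*)\le\|W^{(0)}-W^*\|_F^2/(2k\alpha)$. Expanding the left side, we obtain

$$\|ZD\|_F^2+2\langle ZD,EW^*\rangle-2\langle D,E^\top R\rangle\le4B^2/t .$$

Use $2|\langle ZD,EW^*\rangle|\le\frac12\|ZD\|_F^2+2\|E\|^2B^2$ and $Z^*=Z-E$ to deduce

$$n\mathcal E(W^{(k)})\le\frac{16B^2}t+8\|E\|^2B^2+8\|D\|_F\|E^\top R\|_F+2\|E\|^2\|D\|_F^2.\tag{16}$$

Let $\mu_0=\Gamma(d+u)/B^2$. By (5) and (6), with probability at least $1-4e^{-u}$,

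$$\|E\|^2\lesssim\mu_0,\qquad\|E^\top R\|_F\lesssim\mu_0B .$$

Now (16) proves the excess loss bound in (a), and (15) gives $\|D\|_F\lesssim B$ for $t\le2/\mu_0$. For (b), take $u=0$ and $t=2/\mu_0$, and use the $O_*$ versions of these two noise bounds in (15) and (16).

**Part (c).** Work in reduced coordinates with one nonzero label column. Let $x_1^*=ae_1$, let the other clean rows vanish, and let $y=a\sqrt{s_1}\,e_1$. The iterate is $\hat w=\phi(Z^\top Z)Z^\top y$, and $n\mathcal E=s_1a^2(\hat w_1-1)^2$.

Suppose first that $T\ge C_0ds_1$, for a large universal $C_0$. By (4) with $u=2$, with probability at least $1/2$,

$$Z^\top Z\succeq\sum_{i\ge2}s_i\xi_i\xi_i^\top\succeq\frac T2I .$$

Choose $s_1a^2=T/8$. Since $\sqrt x\,\phi(x)\le x^{-1/2}$, we get $\|\hat w\|\le1/2$. Hence $n\mathcal E\ge T/32$.

If $T<C_0ds_1$, choose $a=\sqrt d/8$. With probability at least $1/2$, we have $\|\xi_1\|\ge3a$ and so $\|x_1\|\ge2a$. Condition on such an $x_1$. Let $O$ be the reflection that fixes $x_1$ and negates its orthogonal complement. The map $X\mapsto XO$ preserves the conditional law of $X$ and preserves $XX^\top$. It therefore sends $\hat w$ to $O\hat w$.

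Now $\sqrt{s_1}|\langle x_1,\hat w\rangle|\le\|Z\hat w\|\le\|y\|=a\sqrt{s_1}$, and thus

$$\Big\|\frac{\hat w+O\hat w}2\Big\|=\frac{|\langle x_1,\hat w\rangle|}{\|x_1\|}\le\frac12 .$$

At least one of $\hat w$ and $O\hat w$ has first coordinate at most $1/2$. Hence $n\mathcal E\ge ds_1/256$ with probability at least $1/4$.

In both cases the bound is $\gtrsim T+ds_1$. ∎

## Appendix F. Proof of Proposition 1

Take five disjoint cliques of equal size and $\lambda=S=n$. Under either normalization, $\widetilde{\mathcal A}$ is the projection $\Pi$ onto the vectors that are constant on each clique. The filter has eigenvalue $b=1-(n/(n+1))^{n+1}\in[1-1/e,1]$ on the range of $\Pi$, and eigenvalue $1/(n+1)$ on its complement. All rows of $M$ have the same norm, so $T\le\tau=T/b^2\le6$.

Assign the first clique to one class and the remaining cliques to a second class. Choose $\chi\in\mathbb R^{n\times3}$ with $\Pi\chi=\chi$, $\chi^\top Y=0$ and $\chi^\top\chi=nI$. Consider the two clean feature matrices

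$$X_\pm^*=n^{-1/4}\chi\pm0.1\,n^{-1/2}\mathbf 1e_1^\top .$$

With $\pi=(1/5,4/5)^\top$, we have

$$Z^{*\top}Z^*=b^2(\sqrt n\,I+0.01\,e_1e_1^\top),\qquad W_\pm^*=\pm\frac{0.1\sqrt n}{b(\sqrt n+0.01)}\,e_1\pi^\top .$$

Thus $0.08\le\|W_\pm^*\|_F\le0.14$.

The two clean matrices are at Frobenius distance $0.2$, so the two laws of $X$ are within total variation distance $0.1$. For any estimator, one of the two signs therefore has $\langle\widehat W,W_\pm^*\rangle\le0$ with probability at least $0.45$. On that event,

$$\mathcal E(\widehat W)\ge b^2n^{-1/2}(0.08)^2\ge n^{-1/2}/400 .$$

Apply this to $\widehat W=W^{(n^2)}$.

Since $\mathbb E\|E\|_F^2=3T\le18$, we have $\|E\|_F\le43$ with probability at least $0.99$. For large $n$, this event implies

$$L\le1,\qquad Z^\top Z\succeq\tfrac14\sqrt n\,I,\qquad\|Z^\top Y\|_F\le44\sqrt n .$$

Using $\phi(x)\le1/x$, every iterate then has norm at most $176$. Both events hold with probability at least $0.44$.

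Without the factor $1/n$ in the losses, the same iterates correspond to step size $1/n$. The optimization term in (1) is then $O(1/n)$, while the excess loss is at least $\sqrt n/400$. So (1) fails under that convention as well. ∎
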